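# Differentially Private Detection Is Equivalent to High-Confidence Detection under a Moment Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $(\epsilon,\delta)$-differentially private testing of a known null distribution against an arbitrary class of alternatives, using i.i.d. observations. We assume that, for every mixture of the alternatives, the $L^4$ norm of the centered likelihood ratio is at most $\kappa$ times its $L^1$ norm. We prove that the private minimax sample complexity at error probability $\alpha\le 1/10$ is then determined, within a factor $O(\kappa^4)$, by a non-private problem. It is the smallest $n$ at which some test has power $2/3$ at significance level $\alpha e^{-k^2/n}$. Here $k$ is an explicit function of $(\epsilon,\delta,\alpha)$, of order $1/(\epsilon+\delta)$ when $\alpha=1/10$. The assumption holds for every class of Gaussian location mixtures whose signals have norm at most $R$, with $\kappa$ depending on $R$ but not on the dimension or the fraction of signals. As an application, we find the private sample complexity of detecting a bounded signal with an unknown sparse direction in a small fraction of the data, up to factors depending only on $R$. The proof clamps a mixture likelihood ratio one observation at a time. It does not give an efficient algorithm.**

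## I. Introduction

Disease surveillance, genetic screening and fraud monitoring all ask whether a sample departs from a known reference distribution. The departure may affect only a small fraction of the records, and its form is seldom known in advance. A useful test must therefore work against a large class of alternatives. When the records describe people, it should also reveal little about any one of them.

Without privacy, such problems are well understood. Ingster [2] and Donoho and Jin [3] found the detection boundary for sparse Gaussian mixtures, and Cai and Wu [4] treated general sparse mixtures. Minimax rates are also known for many classes of high-dimensional signals; see, for example, [5], [6].

Under differential privacy [7], a general theory exists for two simple hypotheses. Canonne et al. [8] showed that a noisy clamped likelihood ratio test has optimal sample complexity up to constants, and Jacobsen et al. [9] found the optimal growth rate of private e-values. Composite alternatives have been treated one problem at a time. Examples are discrete distributions [10], Gaussian means [11], [12], smooth signals and densities [13], [14], and sparse regression and sparse means [15]. The general tools leave the sample complexity undetermined. Subsample-and-aggregate [16] costs a factor of $1/\epsilon$, and the equivalence between privacy and robustness [17] leads to a robust problem that again needs its own analysis, as in [18]. For sparse mixtures, Zhang [1] studied the clamped test when the alternative is known and a private higher criticism test when it is not. That paper ends by asking for the boundary of detectability in terms of both the model parameters and the privacy parameters.

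In this paper, we answer this question up to constant factors in the sample size for all classes of alternatives that satisfy one moment condition. Our contributions are as follows.

First, with no assumption on the alternatives, we show that a private test yields a non-private test with a very small significance level (Theorem 1).

Second, we prove the converse under an $L^4$–$L^1$ condition on the likelihood ratio of a single observation (Theorems 2 and 3). This is the main result. For a fixed error probability and a fixed constant in the condition, it says that, up to constant factors in $n$,

$$\epsilon\text{-private detection is possible}\iff\text{non-private detection is possible at level } \tfrac1{10}e^{-1/(n\epsilon^2)} .$$

The class of alternatives needs no symmetry, convexity or bound on its size. To our knowledge, no such characterization was known for a general family of composite problems.

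Third, we verify the condition for all Gaussian location mixtures with bounded signals, in any dimension, and derive explicit rates. For means of bounded norm, a special case removes the logarithmic factors from the Gaussian mean testing rate of Narayanan [12].

The results have three limitations. The null must be known. The tests come from a minimax argument and are not shown to be efficiently computable. Finally, the Gaussian constants grow like $e^{O(R^2)}$ in the signal norm $R$, so we do not obtain the exact boundary for the calibration $R\asymp\sqrt{\log n}$ used in [1], [3].

Section II fixes the notation. Section III gives the lower bound, and Section IV constructs a matching test. Section V treats Gaussian mixtures, and Section VI concludes. The theorems and the corollary are proved in the Appendix.

## II. Preliminaries

### A. Detection against a Known Null

Let $P$ be a distribution on a measurable space $\mathcal X$, and let $\mathcal Q$ be a class of distributions on $\mathcal X$. We test

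$$\mathcal H_0: X_i\overset{i.i.d.}{\sim}P\qquad\text{against}\qquad \mathcal H_1: X_i\overset{i.i.d.}{\sim}Q\ \text{ for some unknown }Q\in\mathcal Q .$$

In mixture detection, $Q=(1-\lambda)P+\lambda P_1$, where $\lambda$ and $P_1$ may be unknown. We write $\mathbf E_P$ and $\mathbf E_Q$ for expectations under the product measures. A test is described by its rejection probability $\psi:\mathcal X^n\to[0,1]$.

We call a pair $(n,t)$ *attainable* if some test on $n$ observations, not necessarily private, satisfies

$$\mathbf E_P\psi\le e^{-t}\qquad\text{and}\qquad \mathbf E_Q\psi\ge 2/3\quad\text{for all }Q\in\mathcal Q .$$

A majority vote over an odd number $w$ of independent copies keeps the power at least $2/3$ and has level at most $2^we^{-wt/2}$. Hence

$$(n,t)\text{ attainable},\ \ t\ge\log 10,\ \ w\text{ odd}\quad\Longrightarrow\quad (wn,\,wt/6)\text{ attainable}. \tag{1}$$

### B. Differentially Private Hypothesis Test

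Two datasets are neighbors if they differ in one entry.

**Definition 1.** *A test $\psi$ is $(\epsilon,\delta)$-differentially private (DP) if $\psi(x)\le e^\epsilon\psi(x')+\delta$ and $1-\psi(x)\le e^\epsilon(1-\psi(x'))+\delta$ for all neighbors $x,x'$.*

Throughout, $\epsilon>0$, $0\le\delta<1$ and $0<\alpha\le1/10$. Put

$$\eta=\frac{\delta}{e^\epsilon-1},\qquad k=\frac1\epsilon\log\Big(1+\frac1{\alpha+\eta}\Big). \tag{2}$$

For $\delta=0$ we have $k\asymp\epsilon^{-1}\log(1/\alpha)$, and for $\alpha=1/10$ we have $k\asymp1/(\epsilon+\delta)$.

Let $n_{\rm priv}$ be the smallest $n$ for which some $(\epsilon,\delta)$-DP test has $\mathbf E_P\psi\le\alpha$ and $\mathbf E_Q\psi\ge1-\alpha$ for all $Q\in\mathcal Q$. We compare it with

$$n^*=\min\Big\{n:\ \Big(n,\ \log\frac1\alpha+\frac{k^2}{n}\Big)\text{ is attainable}\Big\}, \tag{3}$$

which involves only non-private tests. The minimum of the empty set is $\infty$.

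The sensitivity $\Delta(S)$ of a statistic $S$ is the supremum of $|S(x)-S(x')|$ over all neighbors. We use two standard inequalities for $n$ independent observations [19]. McDiarmid's inequality states that if $\Delta(S)\le1$, then

$$\mathbf P(S-\mathbf ES\ge v)\le e^{-2v^2/n}\quad\text{for } v\ge0. \tag{4}$$

The Efron–Stein inequality states that $\operatorname{Var}S\le\sum_i\mathbf E(S-S_i)^2$ whenever each $S_i$ does not depend on $X_i$.

## III. Fundamental Bound for $(\epsilon,\delta)$-Differentially Private Tests

**Theorem 1.** *Let $P$ and $\mathcal Q$ be arbitrary. Suppose an $(\epsilon,\delta)$-DP test on $n$ observations has both error probabilities at most $\alpha$. Then there is a statistic $S$ on $\mathcal X^n$ with*

$$\Delta(S)\le1\qquad\text{and}\qquad \mathbf E_QS-\mathbf E_PS\ge k/2\quad\text{for all }Q\in\mathcal Q. \tag{5}$$

*Moreover, the pair $\big(n,\max\{\log(1/\alpha),\,k^2/(8n)\}\big)$ is attainable, and $n^*\le55\,n_{\rm priv}$.*

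The proof uses the shift by $\eta$ from [1], followed by concentration of measure. It is the testing counterpart of lower bounds based on couplings [10] and on Marton's transportation inequality [20]. This is the easy direction. The next section shows that, under a moment condition, concentration is the only obstruction to private detection.

## IV. A Matching Differentially Private Test

From now on, each $Q\in\mathcal Q$ has a finite density $q$ with respect to $P$, and $\|\cdot\|_p$ denotes the norm of $L^p(P)$.

**Condition (M).** *There is $\kappa\ge1$ such that every finite convex combination $q$ of densities in $\mathcal Q$ satisfies*

$$\|q-1\|_4\le\kappa\|q-1\|_1 .$$

The condition says that the evidence in one observation is not confined to a rare event. It is unaffected by adding $P$ to the class, because mixing with $P$ only rescales $q-1$. By Pinsker's inequality, it implies

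$$\|q-1\|_2^2\le\|q-1\|_4^2\le2\kappa^2\int q\log q\,dP. \tag{6}$$

We first extend the clamped likelihood ratio to an unknown alternative. Fix a finitely supported prior on $\mathcal Q\cup\{P\}$. Let $\mathbf E$ denote expectation when $Q$ is drawn from this prior and the observations are i.i.d. from $Q$. Let $L_m$ be the prior average of $\prod_{i\le m}q(X_i)$, and let

$$q_m(x)=L_{m+1}(X_1,\dots,X_m,x)/L_m(X_1,\dots,X_m)$$

be the predictive density. It is the posterior mean of $q$ after $m$ observations.

**Lemma 1.** *Suppose the prior gives mass at least $1/2$ to $P$, and its densities lie in $L^4(P)$. For every $m\ge1$ and $\tau>0$, there is a statistic $f$ on $\mathcal X^m$ with $\Delta(f)\le\tau$, $\mathbf E_Pe^f=1$, and*

$$\mathbf Ef\ge\mathbf E\log L_m-\frac{4m}{\tau^2}\,\mathbf E\|q_{m-1}-1\|_4^4. \tag{7}$$

The one-observation clamp in the proof comes from [21], [8], and its mean-preserving form appears in [9]. Repairing a function one coordinate at a time is an idea from Lipschitz testing [22]. The resulting bound is analogous to the tensorization of entropy [19].

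*Proof of Lemma 1.* Let $h$ be an integrable function on $\mathcal X$ that is bounded below by a positive constant. The map

$$a\mapsto\int(a-h)_+\,dP-\int(h-e^\tau a)_+\,dP$$

is continuous and nondecreasing. It is negative at $0$ and tends to infinity. Let $a(h)>0$ be its smallest root, and define

$$\Pi h=\min\{\max\{h,a(h)\},\,e^\tau a(h)\}.$$

Then $\int\Pi h\,dP=\int h\,dP$ and $\sup\Pi h\le e^\tau\inf\Pi h$. The displayed map decreases when $h$ increases, so $a(h)$ is nondecreasing in $h$. Also $a(ch)=c\,a(h)$ for $c>0$. Therefore

$$h\le e^\tau h'\quad\Longrightarrow\quad\Pi h\le e^\tau\,\Pi h'. \tag{8}$$

We claim that for every such $h$ and every density $q\in L^4(P)$,

$$\int q\log\frac{h}{\Pi h}\,dP\le\frac{4}{\tau^2}\|q-1\|_4^4. \tag{9}$$

Let $\bar q$ be the projection of $q$ onto $[e^{-\tau/2},e^{\tau/2}]$, and put $v=h/\Pi h-1$. The function $v$ is positive only where $\Pi h=e^\tau a(h)$, and negative only where $\Pi h=a(h)$. Since $\int v\,\Pi h\,dP=0$, we get $\int v_-\,dP=e^\tau\int v_+\,dP$. Hence

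$$\int\bar qv\,dP\le e^{\tau/2}\int v_+\,dP-e^{-\tau/2}\int v_-\,dP=0 .$$

Applying $\log z\le z-1$ first to $z=\bar q(1+v)/q$ and then to $z=q/\bar q$ gives

$$\int q\log\frac h{\Pi h}\,dP\le\int\Big(q\log\frac q{\bar q}-q+\bar q(1+v)\Big)dP\le\int\frac{(q-\bar q)^2}{\bar q}\,dP .$$

Write $u=q-1$. Where $q>e^{\tau/2}$, the last integrand is at most $u^2\le u^4/(e^{\tau/2}-1)^2$. Where $q<e^{-\tau/2}$, we have $\bar q-q\le\bar q|u|$, so the integrand is at most

$$\bar qu^2\le\frac{\bar qu^4}{(1-\bar q)^2}=\frac{u^4}{4\sinh^2(\tau/4)} .$$

Both bounds are at most $4u^4/\tau^2$, and the integrand vanishes elsewhere. This proves (9).

Now put $L^{(0)}=L_m\ge1/2$. Obtain $L^{(i)}$ by applying $\Pi$ to $L^{(i-1)}$ as a function of $x_i$, with the other coordinates fixed. The root is measurable in those coordinates by Fubini's theorem. By induction, $L^{(i)}$ is within a factor $e^{i\tau}$ of $L_{m-i}(x_{i+1},\dots,x_m)$. Thus every step is defined, and all the logarithms below are integrable.

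Let $f=\log L^{(m)}$. Each step preserves the $P^m$-integral, so $\mathbf E_Pe^f=1$. Step $i$ bounds the oscillation of the logarithm in $x_i$ by $\tau$, and by (8) later steps preserve this bound. Thus $\Delta(f)\le\tau$. Finally,

$$\mathbf E\log L_m-\mathbf Ef=\sum_{i=1}^m\mathbf E\log\frac{L^{(i-1)}}{L^{(i)}} .$$

In the $i$th term, condition on the observations other than $X_i$ and apply (9), taking $q$ to be the conditional density of $X_i$. By exchangeability, this random density has the same law as $q_{m-1}$. Summing over $i$ gives (7). □

The following theorem is a converse to (4).

**Theorem 2.** *Assume Condition (M). Let $n\ge4\kappa$ be a power of two, and suppose that $(n,t)$ is attainable with $t\ge800\kappa^2$. Then there is a statistic $S$ on $\mathcal X^{2n}$ with $\Delta(S)\le1$ and*

$$\mathbf E_QS-\mathbf E_PS\ge\frac{\sqrt{nt}}{2\cdot10^6\,\kappa^2}\qquad\text{for all }Q\in\mathcal Q. \tag{10}$$

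Lemma 1 cannot be applied directly to an arbitrary prior. A few very strong alternatives may dominate the error term in (7), and the information may grow abruptly with the sample size. The proof selects a part of the prior and a sample size at which neither happens. It then controls the predictive density through concentration of the log-likelihood ratio, in the spirit of overlap concentration in Bayesian inference [23].

To turn a statistic into a private test, we use truncated Laplace noise [24]. Its distribution function is

$$\Psi(v)=\big((\tfrac12+\eta)e^{\epsilon v}-\eta\big)_+\ \text{ for }v\le0,\qquad \Psi(v)=1-\Psi(-v)\ \text{ for }v\ge0 .$$

Given $S$ with $\Delta(S)\le1$ and a lower bound $\Gamma$ on $\mathbf E_QS-\mathbf E_PS$ over $\mathcal Q$, our test is

$$\psi=\Psi\big(S-\mathbf E_PS-\Gamma/2\big). \tag{11}$$

**Theorem 3.** *There is an absolute constant $C$ such that, for every $P$, every $\mathcal Q$ satisfying Condition (M), and all $\epsilon>0$, $0\le\delta<1$ and $0<\alpha\le1/10$,*

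$$\frac{n^*}{55}\le n_{\rm priv}\le C\kappa^4\,n^* .$$

*The upper bound is achieved by a test of the form (11).*

For example, let $n_0$ be the smallest $n$ such that $(n,\log10)$ is attainable. Applying (1) with $w\ge6\log(1/\alpha)+3k/\sqrt{n_0}$ gives $n^*\le wn_0$. For $\alpha=1/10$, Theorem 3 therefore yields

$$n_{\rm priv}\lesssim\kappa^4\Big(n_0+\frac{\sqrt{n_0}}{\epsilon+\delta}\Big).$$

Under Condition (M), privacy thus costs only a factor $O(\kappa^4)$ whenever $\epsilon\ge n_0^{-1/2}$, however large the class is.

Some dependence on $\kappa$ is necessary. Take $P={\rm Bernoulli}(p)$ and $\mathcal Q=\{{\rm Bernoulli}(2p)\}$ with $p$ small, so that the best $\kappa$ is of order $p^{-3/4}$. Let $\alpha=1/10$, $\delta=0$ and $\epsilon=\sqrt p$. Binomial tail bounds give $n^*\lesssim1/p$. The two samples can be coupled to differ in $np$ entries on average, so (5) gives $n_{\rm priv}\gtrsim p^{-3/2}$. The ratio $n_{\rm priv}/n^*$ is therefore at least of order $\kappa^{2/3}$.

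## V. Gaussian Mixtures

Let $P=N(0,I_d)$. For a distribution $G$ on $\mathbb R^d$, let $P*G$ be the law of $Z+\theta$, where $Z\sim P$ and $\theta\sim G$ are independent. We write $|\cdot|$ for the Euclidean norm.

**Lemma 2.** *Every class of distributions $P*G$ with $G$ supported on $\{|\theta|\le R\}$ satisfies Condition (M) with $\kappa=216e^{9R^2}$.*

*Proof of Lemma 2.* The family of all such $P*G$ is convex, so it suffices to consider one $G$. Its centered density is

$$u(x)=\int e^{\langle\theta,x\rangle-|\theta|^2/2}\,dG(\theta)-1 .$$

Let $u=\sum_{j\ge1}u_j$ be the Hermite decomposition. For independent $\theta,\theta'\sim G$, we have $\|u_j\|_2^2=\mathbf E\langle\theta,\theta'\rangle^j/j!$. Since $|\langle\theta,\theta'\rangle|\le R^2$,

$$\|u_{j+2}\|_2^2\le\frac{R^{2j}\,\mathbf E\langle\theta,\theta'\rangle^2}{(j+2)!}\le\frac{R^{2j}}{j!}\|u_2\|_2^2\qquad(j\ge0).$$

Gaussian hypercontractivity [25] states that $\|u_j\|_4\le3^{j/2}\|u_j\|_2$. By Cauchy–Schwarz, $\sum_{j\ge0} z^j/\sqrt{j!}\le\sqrt2\,e^{z^2}$. Hence

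$$\|u\|_4\le\Big(\sqrt3+3\sum_{j\ge0}\frac{(\sqrt3R)^j}{\sqrt{j!}}\Big)\|u\|_2\le6e^{3R^2}\|u\|_2 .$$

Combining this with $\|u\|_2\le\|u\|_1^{1/3}\|u\|_4^{2/3}$ completes the proof. □

Theorem 3 therefore applies to any class of Gaussian mixtures with bounded signals. This includes a mean in an arbitrary bounded set, symmetric two-component mixtures, and sparse mixtures whose fraction and bounded signal distribution are both unknown. We work out one case.

**Corollary 1.** *Let $0<\lambda\le1$, $0<r\le R$ and $1\le s\le d$. Let $\mathcal Q$ consist of the mixtures*

$$(1-\lambda)N(0,I_d)+\lambda N(\theta,I_d),$$

*where $r\le|\theta|\le R$ and $\theta$ has at most $s$ nonzero coordinates. Up to factors depending only on $R$, $n_{\rm priv}$ equals the smallest $n$ such that*

$$n\lambda^2r^2\ge s\log\Big(1+\frac{\sqrt{d\,t_n}}{s}\Big)+t_n,\qquad\text{where } t_n=\log\frac1\alpha+\frac{k^2}n. \tag{12}$$

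For $s=d$ and $\alpha=1/10$, solving (12) gives

$$n_{\rm priv}\asymp_R\frac{\sqrt d}{(\lambda r)^2}+\frac{d^{1/3}}{(\lambda r)^{4/3}(\epsilon+\delta)^{2/3}}+\frac1{\lambda r(\epsilon+\delta)} .$$

When $\lambda=1$, this is the rate that [12] established up to logarithmic factors. Sparse means with $\lambda=1$ are also studied in [15].

The formula also gives a detection boundary of the kind requested in [1]. Take $s=d=\lceil n^a\rceil$, $r=R=1$, $\lambda=n^{-\beta}$, $\epsilon=n^{-\gamma}$ and $\delta=0$, with $a,\beta,\gamma\ge0$. Put

$$\beta^*=\min\Big\{\frac12-\frac a4,\ \ \frac34-\frac a4-\frac\gamma2,\ \ 1-\gamma\Big\}.$$

For large $n$, a private test with both errors at most $1/10$ exists if $\beta<\beta^*$ and does not exist if $\beta>\beta^*$.

## VI. Conclusion

For a known null and any class of alternatives satisfying Condition (M), differential privacy has the same effect on the sample complexity as multiplying the significance level by $e^{-k^2/n}$, up to a factor $O(\kappa^4)$. Private rates for such problems can therefore be read off from non-private rates with explicit dependence on the level.

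We leave open the extension to composite nulls and the existence of efficient tests with these guarantees. It would also be useful to have a general formula for classes whose evidence lies in rare observations. The Bernoulli example shows that such a formula must differ from (3).

## Appendix

*Proof of Theorem 1.* Let $\psi$ be the private test. Put $c=1/(\alpha+\eta)$ and

$$S=\epsilon^{-1}\log(1+c\psi).$$

Since $\delta=(e^\epsilon-1)\eta$, privacy gives $\psi(x)+\eta+\alpha\le e^\epsilon(\psi(x')+\eta+\alpha)$ for neighbors $x,x'$. Thus $\Delta(S)\le1$.

By concavity, $\log(1+c\psi)\ge\psi\log(1+c)$, so $\mathbf E_QS\ge0.9k$. By Jensen's inequality, $\mathbf E_PS\le\epsilon^{-1}\log(1+c\alpha)$. We check that this is at most $0.4k$. If $c\le9$, then $\log(1+c\alpha)\le c/10$ and $\log(1+c)\ge(c/9)\log10$. If $c>9$, then $\log(1+c\alpha)\le\log2$ and $\log(1+c)\ge\log10$. In both cases the ratio is below $0.4$, which proves (5).

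By (4), the test that rejects when $S\ge\mathbf E_PS+k/4$ has both errors at most $e^{-k^2/(8n)}$. Using the better of this test and $\psi$, we see that $(n,t)$ is attainable for $t=\max\{\log(1/\alpha),k^2/(8n)\}$. By (1), $(55n,9t)$ is attainable. Since $9t\ge\log(1/\alpha)+k^2/n$, we get $n^*\le55n$. □

*Proof of Theorem 2.* Let $\Gamma$ be the right-hand side of (10).

*Step 1: Reduction to a prior.* Let $\Lambda$ be the set of statistics $S$ on $\mathcal X^{2n}$ with $\Delta(S)\le1$ and $\mathbf E_PS=0$. As a subset of $L^2(P^{2n})$, it is convex and bounded. It is also closed. Indeed, a convergent sequence has an almost surely convergent subsequence, and the pointwise upper limit of that subsequence has sensitivity at most one everywhere. Hence $\Lambda$ is weakly compact.

Each map $S\mapsto\mathbf E_QS$ is weakly continuous because $q\in L^2(P)$. By the finite intersection property, it suffices to prove (10) for finite subclasses of $\mathcal Q$. By the separating hyperplane theorem, it then suffices to find, for each finitely supported prior $\pi$ on $\mathcal Q$, a statistic $S$ with $\Delta(S)\le1$ and

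$$\sum_Q\pi(Q)\,\mathbf E_QS-\mathbf E_PS\ge\Gamma. \tag{13}$$

*Step 2: Choosing a sample size and a part of the prior.* Let $L_i^\pi$ be the likelihood ratio of the $\pi$-mixture on $i$ observations, and define

$$K_Q(i)=\mathbf E_Q\log(1+L_i^\pi)\ge0 .$$

Let $J=\log_2n-1$. For $0\le j\le J$, put

$$m_j=2n-2^{-j}n,\qquad p_j=\tfrac12-2^{-j-2},\qquad g_j=\min\big\{g:\ \pi(K_Q(m_j)\le g)\ge p_j\big\}.$$

We first show that $g_0\ge t/4$. The set $A_0=\{Q:K_Q(n)\le g_0\}$ has prior mass at least $1/4$. Let $\nu_0$ be the law of $n$ observations under the prior $\pi(\cdot\mid A_0)$. Its density is at most $4L_n^\pi$. If $\psi$ is a test attaining $(n,t)$, then

$$\int_{\{L_n^\pi\le e^{t/2}\}}\psi\,d\nu_0\le4e^{t/2}\,\mathbf E_P\psi\le4e^{-t/2}\le\frac16 .$$

Since $\int\psi\,d\nu_0\ge2/3$, it follows that $\nu_0(L_n^\pi>e^{t/2})\ge1/2$. Therefore

$$g_0\ge\int\log(1+L_n^\pi)\,d\nu_0\ge t/4\ge200\kappa^2 .$$

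Next, Condition (M) gives $\|q-1\|_2\le2\kappa$, and so $\mathbf E_QL_i^\pi\le(1+4\kappa^2)^i$. By Jensen's inequality, every $g_j$ is at most $3n\log(5\kappa^2)$. On the other hand, $n\ge4\kappa$ gives

$$32^Jg_0\ge(n/2)^5\ge8\kappa^4n>3n\log(5\kappa^2).$$

There is therefore a first index $j<J$ with $g_{j+1}\le32g_j$. Fix this $j$ and write

$$g=g_j,\qquad m=m_j,\qquad b=2^{-j-2}n,\qquad M=m+2b=m_{j+1}.$$

Then $b$ is a positive integer, $M\le2n$, and

$$g\ge32^jg_0. \tag{14}$$

Let $A=\{Q:K_Q(M)\le g_{j+1}\}$. Then $\pi(A)\ge p_{j+1}\ge1/4$. Since $\pi(K_Q(m)<g)\le p_j$, we also have

$$\pi\big(A\cap\{K_Q(m)\ge g\}\big)\ge p_{j+1}-p_j=2^{-j-3}. \tag{15}$$

For the rest of the proof, $\mathbf E$, $L_i$ and $q_i$ refer to the prior $\frac12\delta_P+\frac12\pi(\cdot\mid A)$, where $\delta_P$ is the point mass at $P$. Put $y_i=\log(2L_i)\ge0$.

Since $2L_M\le1+4L_M^\pi$ and $\mathbf E_Py_M\le\log2$, every $Q$ in the support of this prior satisfies

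$$\mathbf E_Qy_M\le32g+\log4. \tag{16}$$

The function $(1+L_m^\pi)/2$ is a probability density with respect to $P^m$. Nonnegativity of relative entropy and (15) therefore give

$$\mathbf E\log L_m\ge\mathbf E\log\frac{1+L_m^\pi}2\ge2^{-j-4}g-1. \tag{17}$$

*Step 3: Bounding the predictive divergence.* Let $D_i=\int q_i\log q_i\,dP$, and let $\mathcal F_i$ be generated by the first $i$ observations. Given $\mathcal F_i$, the observation $X_{i+1}$ has density $q_i$, and $y_{i+1}-y_i=\log q_i(X_{i+1})$. Hence $\mathbf E[y_{i+1}-y_i\mid\mathcal F_i]=D_i$.

The posterior means $q_i$ form a martingale, so $D_i$ is a submartingale by convexity. Since $y_i\ge0$, we obtain

$$(i'-i)D_i\le\mathbf E[y_{i'}\mid\mathcal F_i]\qquad\text{for }i'>i. \tag{18}$$

In particular, $b^2\,\mathbf ED_{m-1}^2\le\mathbf Ey_{m+b}^2$. Conditioning on $Q$ gives

$$\mathbf Ey_{m+b}^2=\mathbf E\big(\mathbf E_Qy_{m+b}\big)^2+\mathbf E\operatorname{Var}_Q(y_{m+b}). \tag{19}$$

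Put $H=33g$. We show that each term in (19) is at most $H^2$.

For the first term, let $\xi=(\log(L_{m+b}/L_M))_+$. Since $\mathbf E[L_{m+b}/L_M]=1$, Markov's inequality gives $\mathbf P(\xi>v)\le e^{-v}$, and so $\mathbf E\xi^2\le2$. Now $0\le y_{m+b}\le y_M+\xi$. By (16) and Minkowski's inequality,

$$\Big(\mathbf E\big(\mathbf E_Qy_{m+b}\big)^2\Big)^{1/2}\le32g+\log4+\sqrt2\le H .$$

For the second term, apply the Efron–Stein inequality under each $Q$, comparing $y_{m+b}$ with its leave-one-out versions. By symmetry,

$$\mathbf E\operatorname{Var}_Q(y_{m+b})\le2n\,\mathbf E(y_{m+b}-y_{m+b-1})^2=2n\,\mathbf E\int q_{m+b-1}\log^2q_{m+b-1}\,dP .$$

We have $z\log^2z\le(z-1)^2$ for $z\ge0$. By (6), the right-hand side is thus at most $4\kappa^2n\,\mathbf ED_{m+b-1}$. By (18) and (16), $\mathbf ED_{m+b-1}\le H/b$. The second term is therefore at most $2^{j+4}\kappa^2H$. This is at most $H^2$, by (14) and $g_0\ge200\kappa^2$.

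We conclude that $\mathbf ED_{m-1}^2\le2H^2/b^2$. By (6),

$$\mathbf E\|q_{m-1}-1\|_4^4\le8\kappa^4H^2/b^2. \tag{20}$$

*Step 4: Clamping.* Apply Lemma 1 with

$$\tau=6000\,\kappa^2\sqrt{8^jg/n}.$$

By (20) and $m\le2n$, the error term in (7) is at most

$$\frac{64\kappa^4nH^2}{b^2\tau^2}=\frac{1024\cdot33^2}{6000^2}\,2^{-j}g\le\frac{2^{-j}g}{32}.$$

Together with (17), this gives $\mathbf Ef\ge2^{-j}g/32-1$. By Jensen's inequality, $\mathbf E_Pf\le0$. The average of $\mathbf E_Qf$ under $\pi(\cdot\mid A)$ is therefore at least $2^{-j}g/16-2$.

Let $S=f_+/\tau$, regarded as a statistic on $\mathcal X^{2n}$. Then $\Delta(S)\le1$. We have $f_+\ge0$, $\pi(A)\ge1/4$ and $\mathbf E_Pf_+\le\mathbf E_Pe^f=1$. Using also $2^{-j}g\ge g_0\ge200$, we obtain

$$\sum_Q\pi(Q)\mathbf E_QS-\mathbf E_PS\ge\frac1\tau\Big(\frac{2^{-j}g}{64}-\frac32\Big)\ge\frac{2^{-j}g}{128\,\tau}=\frac{\sqrt{ng/32^j}}{768000\,\kappa^2}.$$

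By (14), $g/32^j\ge t/4$. This proves (13). □

*Proof of Theorem 3.* The lower bound is part of Theorem 1. For the upper bound, we may assume $n^*<\infty$. Let $n=n^*$ and $t=\log(1/\alpha)+k^2/n$.

Let $w$ be the smallest odd integer with $w\ge2100\kappa^2$, and let $n'$ be the power of two in $[wn,2wn)$. By (1), the pair $(n',wt/6)$ is attainable, and $wt/6\ge800\kappa^2$. Theorem 2 gives a statistic of sensitivity at most one on $2n'$ observations, with mean gap at least $\sqrt{nt}/2400$.

Sum this statistic over $\ell$ disjoint blocks. The sum $S$ has $\Delta(S)\le1$, uses $N=2n'\ell\le4wn\ell$ observations, and has mean gap at least $\Gamma=\ell\sqrt{nt}/2400$. Note that $k\le\sqrt{nt}$ and $\log(2/\alpha)\le2t$. Hence, for $\ell=\lceil C_1\kappa^2\rceil$ with a large absolute constant $C_1$,

$$\frac\Gamma2\ge\big(1+2\sqrt{w\ell}\big)\sqrt{nt}\ge k+\sqrt{\frac N2\log\frac2\alpha}. \tag{21}$$

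This choice gives $N\le C\kappa^4n^*$.

Consider the test (11). Almost everywhere, $0\le\Psi'\le\epsilon(\min\{\Psi,1-\Psi\}+\eta)$. Thus $\log(\Psi+\eta)$ and $\log(1-\Psi+\eta)$ are $\epsilon$-Lipschitz. Since $\Delta(S)\le1$ and $(e^\epsilon-1)\eta=\delta$, the test is $(\epsilon,\delta)$-DP.

Direct substitution of (2) gives

$$\Psi(-k)=\frac{(\alpha-\eta)_+}{2(1+\alpha+\eta)}\le\frac\alpha2 .$$

By (4) and (21), under $P$ the argument of $\Psi$ in (11) is at most $-k$ with probability at least $1-\alpha/2$. Under each $Q\in\mathcal Q$, it is at least $k$ with probability at least $1-\alpha/2$. Both errors are therefore at most $\alpha$. □

*Proof of Corollary 1.* For $t\ge\log10$, put $z=\sqrt{dt}/s$ and $\rho=s\log(1+z)+t$. We show that $n\lambda^2r^2\ge C_R\rho$ is sufficient for $(n,t)$ to be attainable, and that $n\lambda^2r^2\ge c_R\rho$ is necessary. The arguments follow [6] and [5], with the dependence on $t$ kept explicit.

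For sufficiency, define

$$Y=n^{-1/2}\sum_iX_i,\qquad h=4\log(1+z),\qquad W_j=(Y_j^2-h)_+,\qquad U=\sum_{j=1}^d(W_j-\mathbf E_PW_j).$$

Under $P$, the Gaussian tail bound gives $\mathbf E_PW_j^p\le p!\,2^pe^{-h/2}$ for integers $p\ge1$. Also,

$$\sqrt{dt}\,e^{-h/4}=\frac{sz}{1+z}\le s\log(1+z).$$

By Bernstein's inequality [19], with probability at least $1-e^{-t}$,

$$U\le4\sqrt{dt}\,e^{-h/4}+2t\le4\rho .$$

We reject when $U>4\rho$.

Under the alternative, condition on the number $B$ of signal observations. Then $Y\sim N(v,I_d)$ with $v=B\theta/\sqrt n$. If $C_R$ is large, then $n\lambda\ge40$, and Chebyshev's inequality gives $|v|^2\ge n\lambda^2r^2/4$ with probability at least $0.9$. Let $T$ be a set of $s$ coordinates containing the support of $\theta$. Since $\mathbf E_PW_j\le1$ and $sh\le4\rho$,

$$U\ge V-4\rho,\qquad\text{where } V=\sum_{j\in T}(Y_j^2-1)+\sum_{j\notin T}(W_j-\mathbf E_PW_j).$$

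Given $B$, the variable $V$ has mean $|v|^2$ and variance at most

$$4|v|^2+2s+8de^{-h/2}\le4|v|^2+14\rho^2 .$$

Here we used $\rho\ge s\log(1+s^{-1/2})\ge\sqrt s\log2$. For large $C_R$, Chebyshev's inequality shows that $V>8\rho$ with conditional probability at least $0.9$ whenever $|v|^2\ge n\lambda^2r^2/4$. The power is thus at least $0.81$.

For necessity, give $\theta$ a uniformly random support of size $s$ and independent, equally likely entries $\pm r/\sqrt s$ on that support. Let $L$ be the mixture likelihood ratio, let $\theta'$ be an independent copy of $\theta$, and put $x=e^{R^2}n\lambda^2r^2$. Then

$$\mathbf E_PL^2=\mathbf E\big(1+\lambda^2(e^{\langle\theta,\theta'\rangle}-1)\big)^n\le\mathbf E\exp\big(x|\langle\theta,\theta'\rangle|/r^2\big).$$

The last expression is at most $e^x$. By symmetry, it is also at most $2\,\mathbf E\cosh(x/s)^I$, where $I$ is the size of the intersection of the two supports. A hypergeometric variable is dominated by the corresponding binomial in convex order [26], so

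$$\mathbf E_PL^2\le\min\Big\{e^x,\ 2\exp\Big(\frac{s^2}d\big(\cosh(x/s)-1\big)\Big)\Big\}.$$

Suppose $x\le\rho/8$. Then either $x\le t/4$ or $x/s\le\frac12\log(1+z)$. In the second case, $\cosh(x/s)-1\le(e^{x/s}-1)^2/2\le z^2/8$. In both cases, $\mathbf E_PL^2\le2e^{t/4}$. By Cauchy–Schwarz, a test of level $e^{-t}$ has average power at most $(2e^{-3t/4})^{1/2}<2/3$. Hence $(n,t)$ is not attainable.

Finally, the left-hand side of (12) is linear in $n$ and the right-hand side is nonincreasing in $n$. The two bounds therefore show that $n^*$ and the smallest solution of (12) agree up to factors depending only on $R$. Theorem 3 and Lemma 2 complete the proof. □
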